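# The Critical Smoothness for Self-Adaptive Implicit Methods with a Fixed Number of Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact implicit method of Ge and Han (2009) for monotone variant variational inequalities applies Newton's method to each subproblem until an error test is passed. We determine when the test can be replaced by a fixed number $m$ of Newton steps. Let $\alpha_m\in(0,1]$ solve $(1+\alpha)^{m-1}(1+5\alpha)=2(1+2\alpha)$, so that $\alpha_1=1$ and $\alpha_2=(\sqrt6-1)/5$. If the Jacobian is $\alpha_m$-Hölder continuous near a solution and the relative parameter changes are summable, then the method converges to a solution from every sufficiently close starting point. No error bound or uniqueness is assumed. In every dimension $n\ge3$ this is sharp: any modulus of continuity $\varpi$ with $\varpi(t)/t^{\alpha_m}\to\infty$ as $t\downarrow0$ permits periodic orbits, with a constant parameter, arbitrarily close to a unique solution. For $n\ge4$ these orbits persist under the self-adaptive rule.

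## 1. Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variant variational inequality $\mathrm{VVI}(\Omega,F)$ asks for a point $u$ with

$$F(u)\in\Omega,\qquad \langle v-F(u),u\rangle\ge0\quad\forall v\in\Omega. \tag{1.1}$$

For any $\beta>0$, its solutions are the zeros of $e(u,\beta):=F(u)-P_\Omega[F(u)-\beta u]$, where $P_\Omega$ is the Euclidean projection.

The implicit method of He [1] replaces this nonsmooth equation by a sequence of equations that are as smooth as $F$. In the self-adaptive version of Ge and Han [2], which follows [3], the point $u^{k+1}$ is an approximate zero of

$$\theta_k(u):=F(u)+\beta_ku-F(u^k)-\beta_ku^k+\gamma e(u^k,\beta_k). \tag{1.2}$$

Here $\gamma\in(0,2)$, and the parameters satisfy

$$\frac{\beta_k}{1+\tau_k}\le\beta_{k+1}\le(1+\tau_k)\beta_k,\qquad \tau_k\ge0,\qquad\sum_k\tau_k<\infty. \tag{1.3}$$

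Their rule uses a constant $\tau>0$ and the ratio

$$\omega_k:=\frac{\|F(u^{k+1})-F(u^k)\|}{\beta_k\|u^{k+1}-u^k\|}. \tag{1.4}$$

It multiplies $\beta_k$ by $1+\tau_k$ if $\omega_k>1+\tau$, divides it by $1+\tau_k$ if $\omega_k<1/(1+\tau)$, and otherwise leaves it unchanged. For solvable continuous monotone problems, the iterates converge to a solution [2, Theorem 4.2] provided that

$$\|\theta_k(u^{k+1})\|\le\eta_k\|e(u^k,\beta_k)\|,\qquad\sum_k\eta_k^2<\infty. \tag{1.5}$$

In the computations of [2], Newton's method is run until (1.5) holds. We ask how far this inner work can be reduced: when may one drop the test and always take $m$ Newton steps?

The method is a form of Douglas–Rachford splitting [4]. The theory of this splitting covers summable errors [5] and variable parameters [6, 7], but takes the accuracy of the subproblem solutions as a hypothesis. The Newton-type proximal methods of [8–10] solve linearized subproblems and then apply a projection or extragradient correction, and the complexity results in [9, 10] assume a Lipschitz Jacobian. Lee and Wright [11] treat proximal Newton methods with Hölder continuous Jacobians, under an error bound. To our knowledge, the smoothness needed without a test, a correction, or an error bound has not been determined.

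A count of orders suggests an answer. If $F'$ is $\alpha$-Hölder continuous, then $m$ Newton steps leave an error of order $\|e(u^k,\beta_k)\|^{(1+\alpha)^m}$. The exact method has square summable residuals, so one expects the condition $(1+\alpha)^m\ge2$. In this paper we show that, for $n\ge3$, the necessary and sufficient condition for a local convergence guarantee is instead

$$(1+\alpha)^{m-1}\,\frac{1+5\alpha}{1+2\alpha}\ge2. \tag{1.6}$$

This is strictly weaker whenever $m\ge2$, because monotonicity limits how often the first Newton step can be inaccurate. The left side of (1.6) increases with $\alpha$, and we denote by $\alpha_m\in(0,1]$ the value that gives equality.

Two assumptions are in force throughout.

**Assumption A.** $\mathrm{VVI}(\Omega,F)$ has a solution.

**Assumption B.** $F$ is continuous and monotone.

Section 2 collects preliminary estimates, including a bound on the Taylor remainder of a monotone mapping. Section 3 proves local convergence for $\alpha\ge\alpha_m$, and Section 4 constructs the matching examples. Section 5 lists the first critical exponents, and Section 6 concludes.

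## 2. Preliminaries

The method in [2] also contains a symmetric positive definite matrix $M$. We take $M=I$. Nothing is lost, since the substitution $u=M^{1/2}\tilde u$, $\tilde F(\tilde u)=M^{1/2}F(u)$, $\tilde\Omega=M^{1/2}\Omega$ removes $M$ and preserves both the Newton steps and the adaptive rule.

By (1.3), the parameters lie in an interval $[\beta_L,\beta_U]\subset(0,\infty)$ and have finite total variation. The letters $C$ and $c$ denote positive constants that may change from line to line. We write

$$e_k:=e(u^k,\beta_k),\qquad h_k:=\|e_k\|,\qquad\Delta_k:=u^{k+1}-u^k,\qquad\xi_k:=\theta_k(u^{k+1}).$$

The first two lemmas are standard in substance; compare [1, 2, 5].

**Lemma 2.1.** *Let $\beta,\beta'>0$, $Z:=F(u)-F(v)+\beta(u-v)$ and $D:=e(u,\beta)-e(v,\beta)$. Then*

$$\langle D,Z\rangle\ge\|D\|^2+\beta\langle F(u)-F(v),u-v\rangle, \tag{2.1}$$

$$\|D\|\le\|Z\|,\qquad\beta\|u-v\|\le\|Z\|, \tag{2.2}$$

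$$\|e(u,\beta')-e(u,\beta)\|\le|\beta'/\beta-1|\,\|e(u,\beta)\|. \tag{2.3}$$

*Proof.* Put $e=e(u,\beta)$ and $e'=e(v,\beta')$. The vector $e/\beta-u$ is normal to $\Omega$ at $F(u)-e$, and similarly for $e'$. Monotonicity of the normal cone gives

$$\langle F(u)-F(v)-(e-e'),\ u-v-(e/\beta-e'/\beta')\rangle\le0.$$

Taking $\beta'=\beta$ yields (2.1). Taking $v=u$ yields $\|e-e'\|^2\le(1-\beta'/\beta)\langle e-e',e\rangle$, and hence (2.3). Finally, (2.2) follows from (2.1) and Assumption B. □

**Lemma 2.2.** *Let $u^*$ be a solution, let $u^0,\dots,u^K$ be arbitrary points, and assume (1.3). Put*

$$z_k:=F(u^k)-F(u^*)+\beta_k(u^k-u^*),\qquad B:=\|z_0\|+\sum_{k<K}\|\xi_k\|.$$

*Then $\max_{k\le K}\|z_k\|\le CB$ and $\sum_{k\le K}h_k^2\le CB^2$, where $C$ depends only on $\gamma$ and on a bound for $\sum\tau_k$. An infinite sequence with $\sum\|\xi_k\|<\infty$ converges to a solution.*

*Proof.* By (2.1), $\|z_k-\gamma e_k\|^2\le\|z_k\|^2-\gamma(2-\gamma)h_k^2$. Moreover,

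$$z_k-\gamma e_k+\xi_k=F(u^{k+1})-F(u^*)+\beta_k(u^{k+1}-u^*),$$

so (1.3) and (2.2) give $\|z_{k+1}\|\le(1+\tau_k)(\|z_k-\gamma e_k\|+\|\xi_k\|)$. This proves the first bound. Squaring gives

$$\|z_{k+1}\|^2\le\|z_k\|^2-\gamma(2-\gamma)h_k^2+C(B\|\xi_k\|+B^2\tau_k).$$

Summing, and using $h_K\le\|z_K\|$, we obtain the second bound.

If $\sum\|\xi_k\|<\infty$, the sequence is therefore bounded, and $e(u^k,\beta_0)\to0$ by (2.3). Any cluster point $\bar u$ is thus a solution. Apply the first bound with $u^*=\bar u$, starting from a late index at which $u^k$ is close to $\bar u$. It shows that $u^k\to\bar u$. □

The next lemma is the source of the exponent in (1.6). The second half of its proof is the classical argument, associated with Glaeser [12], that bounds the gradient of a nonnegative function by its value.

**Lemma 2.3.** *Let $0<\alpha\le1$ and $h:=\|\Delta\|\le1$. Suppose that, on the ball of radius $2h$ about $u$, we have $\|F'\|\le L$ and $F'$ is $\alpha$-Hölder continuous with constant $H$. Put $d:=\langle F(u+\Delta)-F(u),\Delta\rangle$. Then*

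$$\|F(u+\Delta)-F(u)-F'(u)\Delta\|\le C\,h^{\frac{1+\alpha}{1+2\alpha}}\,d^{\frac{\alpha}{1+2\alpha}}, \tag{2.4}$$

*where $C$ depends only on $L$ and $H$.*

*Proof.* Assume $h>0$, and put $a=\Delta/h$ and $u_t=u+ta$. Fix any $\delta>0$ with $\delta^{1+2\alpha}\ge d/h$. By integration in $t$, it suffices to prove

$$\|(F'(u_t)-F'(u))a\|\le C\delta^\alpha\qquad(0\le t\le h). \tag{2.5}$$

This is immediate if $\delta\ge h$, so let $\delta<h$.

The symmetric part $S_t$ of $F'(u_t)$ is positive semidefinite. Hence

$$\int_0^h\|S_ta\|^2dt\le L\int_0^h\langle a,S_ta\rangle dt=\frac{Ld}{h}\le L\delta^{1+2\alpha}.$$

Every subinterval of length $\delta$ thus contains a point where $\|S_ta\|\le\sqrt L\,\delta^\alpha$. It follows that $\|S_ta\|\le(\sqrt L+H)\delta^\alpha$ on all of $[0,h]$.

Next, the function $\varphi(y):=\langle a,F(u_t+y)-F(u+y)\rangle$ is nonnegative, and $\varphi(0)\le d/h$. Moving a distance $\delta$ against its gradient gives

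$$0\le\delta^{1+2\alpha}-\delta\|\nabla\varphi(0)\|+2H\delta^{1+\alpha}.$$

Therefore $\|(F'(u_t)-F'(u))^\top a\|\le(1+2H)\delta^\alpha$. Since $F'(u_t)a=2S_ta-F'(u_t)^\top a$, estimate (2.5) follows. □

## 3. The $m$-Step Implicit Method and Convergence Analysis

### 3.1. Self-Adaptive $m$-Step Implicit Method

**(S0)** Choose an integer $m\ge1$, $\gamma\in(0,2)$, $\beta_0>0$ and $u^0\in\mathbb R^n$. Set $k=0$.

**(S1)** Set $p_0=u^k$, compute

$$p_{i+1}=p_i-(F'(p_i)+\beta_kI)^{-1}\theta_k(p_i),\qquad i=0,\dots,m-1, \tag{3.1}$$

and put $u^{k+1}=p_m$.

**(S2)** Choose any $\beta_{k+1}$ satisfying (1.3), for instance by the rule based on (1.4). Increase $k$ by one and return to (S1).

*Remark 3.1.* In this section $F'$ is Hölder continuous near a solution $u^*$, with exponent at least $\alpha_m$. We may then take the exponent to be $\alpha:=\alpha_m$. Constants depend only on $n,m,\gamma,\beta_L,\beta_U$, a bound for $\sum\tau_k$, and $F$ near $u^*$. We put

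$$s:=\frac{2\alpha}{1+5\alpha}\le\frac13,\qquad d_k:=\langle F(u^{k+1})-F(u^k),\Delta_k\rangle,\qquad\sigma_k:=d_k+\|e_{k+1}-e_k\|^2.$$

We first show that a large Newton error forces the residual to decrease.

**Lemma 3.2.** *If $u^k$ is sufficiently close to $u^*$, then (S1) is well defined and*

$$\|\Delta_k\|\le Ch_k,\qquad\|\xi_k\|\le Ch_k^{1+\alpha}, \tag{3.2}$$

$$\|\xi_k\|\le Ch_k^{2-4s}d_k^{\,s}, \tag{3.3}$$

$$h_{k+1}^2+c\sigma_k\le(1+C\tau_k+Ch_k^2)h_k^2. \tag{3.4}$$

*Proof.* We have $\theta_k(p_0)=\gamma e_k$ and $h_k\le C\|u^k-u^*\|$. Monotonicity gives $\|\theta_k'(p)^{-1}\|\le1/\beta_L$. Inductively, all $p_i$ lie within $Ch_k$ of $u^k$, and $\|\theta_k(p_{i+1})\|\le C\|\theta_k(p_i)\|^{1+\alpha}$. This proves (3.2), and also

$$\|\xi_k\|\le C\|\theta_k(p_1)\|^q,\qquad q:=(1+\alpha)^{m-1}=\frac{2(1+2\alpha)}{1+5\alpha}. \tag{3.5}$$

Let $R:=F(u^{k+1})-F(u^k)-F'(u^k)\Delta_k$. Then $\xi_k=\theta_k'(p_0)(p_m-p_1)+R$. If $m=1$, this says that $\xi_k=R$. If $m\ge2$, it gives

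$$\|\theta_k(p_1)\|\le\|\xi_k\|+C\|p_m-p_1\|\le C(\|\xi_k\|+\|R\|).$$

In this case $q>1$, so by (3.5) the term $C\|\xi_k\|$ can be absorbed on the left when $h_k$ is small. In both cases $\|\xi_k\|\le C\|R\|^q$, and Lemma 2.3 yields (3.3).

Now put $\tilde e=e(u^{k+1},\beta_k)$ and $D=\tilde e-e_k$. By (2.1), $\langle D,\xi_k-\gamma e_k\rangle\ge\|D\|^2+\beta_kd_k$. Hence

$$\|\tilde e\|^2\le h_k^2-\frac{2-\gamma}{\gamma}\|D\|^2-\frac{2\beta_k}{\gamma}d_k+\frac2\gamma\langle D,\xi_k\rangle\le h_k^2-c(\|D\|^2+d_k)+C\|\xi_k\|^2.$$

By (3.3) and Young's inequality, $\|\xi_k\|^2\le C(h_k^4)^{1-2s}d_k^{2s}\le\varepsilon d_k+C_\varepsilon h_k^4$ for every $\varepsilon>0$. Choosing $\varepsilon$ small, and using $\|e_{k+1}-\tilde e\|\le\tau_k\|\tilde e\|$ from (2.3), we obtain (3.4). □

At the critical exponent, (3.3) has no power of $h_k$ to spare. To sum the errors, we show that long stretches of the iteration at very different residual levels move in almost orthogonal directions. In $\mathbb R^n$ there can be only a few such stretches.

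**Lemma 3.3.** *Let $r:=\|u^0-u^*\|$ be sufficiently small. Suppose that the method has generated $u^0,\dots,u^K$, with $\sum_{k<K}\|\xi_k\|\le2r$. Then $\sum_{k<K}\|\xi_k\|\le Cr^{7/6}$, with $C$ independent of $K$ and $r$.*

*Proof.* By Lemma 2.2, $\|u^k-u^*\|\le Cr$ for $k\le K$, and $\sum_{k\le K}h_k^2\le Cr^2$. In particular, Lemma 3.2 applies at every step.

*Step 1: blocks.* With the constant of (3.4), put

$$E_k:=h_k^2\Big/\prod_{i<k}(1+C\tau_i+Ch_i^2).$$

The products are uniformly bounded, so

$$ch_k^2\le E_k\le h_k^2,\qquad E_{k+1}+c\sigma_k\le E_k. \tag{3.6}$$

For $j\ge0$, define

$$I_j:=\{k<K:4^{-j-1}<E_k\le4^{-j}\},\qquad T_j:=|I_j|,\qquad a_j:=4^{-j}T_j.$$

The nonempty sets $I_j$ are successive intervals of integers. Any index $k<K$ outside them has $h_k=0$ and $\xi_k=0$. On $I_j$, the residual $h_k$ is comparable to $2^{-j}$. Also $\sum_{k\in I_j}\sigma_k\le C4^{-j}$ and $a_j\le Cr^2\le1$. By (3.3) and Hölder's inequality,

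$$\sum_{k\in I_j}\|\xi_k\|\le C2^{-j(2-4s)}T_j^{1-s}4^{-js}=Ca_j^{1-s}\le Ca_j^{2/3}. \tag{3.7}$$

*Step 2: almost orthogonality.* For a nonempty block, put $\hat e_k=e_k/h_k$ and $Q_j:=T_j^{-1}\sum_{k\in I_j}\hat e_k\hat e_k^\top$. This matrix is positive semidefinite with trace one. Let $j<l$ index nonempty blocks, and let $b_{jl}$ be the total variation of $\beta_k$ from the beginning of $I_j$ to the end of $I_l$. We claim that

$$\operatorname{tr}(Q_jQ_l)\le C\Big(b_{jl}+2^{-\alpha l}+\frac{\mu}{\sqrt{a_l}}\Big),\qquad\mu:=\frac{2^{-j}}{a_j}+2^{j-l}. \tag{3.8}$$

Let $i$ belong to $I_l$ or be the index just after it, so that $h_i\le C2^{-l}$. Put

$$Z_{k,i}:=F(u^k)-F(u^i)+\beta_k(u^k-u^i).$$

These vectors are uniformly bounded. By (2.1) and (2.3),

$$\langle e_k,Z_{k,i}\rangle\ge\langle e(u^i,\beta_k),Z_{k,i}\rangle\ge-C2^{-l}.$$

On the other hand, $Z_{k+1,i}=Z_{k,i}-\gamma e_k+\xi_k+O(\tau_k)$, so

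$$2\gamma\langle e_k,Z_{k,i}\rangle\le\|Z_{k,i}\|^2-\|Z_{k+1,i}\|^2+\gamma^2h_k^2+C(\|\xi_k\|+\tau_k).$$

The right side has sum at most $C$ over $k\in I_j$. The two estimates together give $\sum_{k\in I_j}|\langle e_k,Z_{k,i}\rangle|\le C(1+T_j2^{-l})$. For $w_{k,i}:=\langle\hat e_k,Z_{k,i}\rangle$, this means that

$$\frac1{T_j}\sum_{k\in I_j}|w_{k,i}|\le C\mu. \tag{3.9}$$

For $k\in I_j$ and $i\in I_l$ we have $Z_{k,i+1}-Z_{k,i}=\gamma e_i-\xi_i+(\beta_i-\beta_k)\Delta_i$. By (3.2),

$$\gamma\sum_{i\in I_l}\langle\hat e_k,e_i\rangle^2\le\sum_{i\in I_l}\langle\hat e_k,e_i\rangle(w_{k,i+1}-w_{k,i})+C(b_{jl}+2^{-\alpha l})a_l.$$

Average this inequality over $k\in I_j$. The left side becomes at least $ca_l\operatorname{tr}(Q_jQ_l)$. By summation by parts in $i$ and (3.9), the average of the first term on the right is at most

$$C\mu\Big(2^{-l}+\sum_{i\in I_l}\|e_{i+1}-e_i\|\Big)\le C\mu\Big(2^{-l}+\Big(T_l\sum_{i\in I_l}\sigma_i\Big)^{1/2}\Big)\le C\mu\sqrt{a_l}.$$

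This proves (3.8).

*Step 3: counting.* Fix an integer $p\ge1$, and list the set $\mathcal J_p:=\{j:a_j\ge2^{-p}\}$ in increasing order. Keep the members in positions $D+1,2D+1,\dots$, where $D=C_1p$ and $C_1$ is a large integer. Two kept indices $j<l$ satisfy $j\ge D$ and $l-j\ge D$. For a suitable $C_1$, independent of $p$, estimate (3.8) gives

$$\operatorname{tr}(Q_jQ_l)\le Cb_{jl}+\frac1{4n}. \tag{3.10}$$

Divide the kept indices into consecutive groups of $3n$, with a remainder of fewer than $3n$. Each group contains a pair $j<l$ with $\operatorname{tr}(Q_jQ_l)>1/(2n)$. Otherwise, as in the proof of Welch's bound [13], the sum $Q$ of its matrices would satisfy

$$9n=\frac{(\operatorname{tr}Q)^2}{n}\le\operatorname{tr}Q^2\le3n+\frac{9n^2}{2n}<9n.$$

By (3.10), the variation of $\beta_k$ over the time spanned by each group is at least a positive constant. These time spans are disjoint, so the number of groups is bounded. Thus $|\mathcal J_p|\le Cp$.

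It follows that $\sum_ja_j^{1/12}\le C\sum_{p\ge1}p\,2^{-p/12}\le C$. By (3.7),

$$\sum_{k<K}\|\xi_k\|\le C\big(\max_ja_j\big)^{7/12}\sum_ja_j^{1/12}\le Cr^{7/6}.\qquad\square$$

We can now prove the main result of this section.

**Theorem 3.4.** *Let Assumptions A and B hold, and let $F'$ be Hölder continuous with exponent at least $\alpha_m$ near a solution $u^*$. There are $r_0,C>0$ such that, if $r:=\|u^0-u^*\|\le r_0$, then the $m$-step method is well defined and converges to a solution, for any choices made in (S2). Moreover,*

$$\|u^k-u^*\|\le Cr,\qquad\|e(u^k,\beta_k)\|\le\frac{Cr}{\sqrt{k+1}},\qquad\sum_k\|\theta_k(u^{k+1})\|\le r.$$

*Proof.* We show by induction on $K$ that $u^0,\dots,u^K$ are defined and $\sum_{k<K}\|\xi_k\|\le r$. This is trivial for $K=0$. If it holds for $K$, then Lemma 2.2 gives $\|u^K-u^*\|\le Cr$. For small $r_0$, Lemma 3.2 shows that the next step is defined and that $\|\xi_K\|\le Cr^{1+\alpha}\le r$. Lemma 3.3 now gives $\sum_{k\le K}\|\xi_k\|\le Cr^{7/6}\le r$, which completes the induction.

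Convergence and the distance bound follow from Lemma 2.2. By (3.6), $(k+1)E_k\le\sum_{i\le k}h_i^2\le Cr^2$, which gives the residual bound. □

*Remark 3.5.* If $F'$ is locally $\alpha_m$-Hölder continuous on $\mathbb R^n$, the method can be globalized without knowing $r_0$. Run the method of [2] with the test (1.5). Before each of its iterations, start a trial run of the $m$-step method from the current point and parameter, and discard the trial once its accumulated error $\sum\|\xi_k\|$ exceeds $1$. If every trial were discarded, the main sequence would converge to a solution, and Theorem 3.4 would be contradicted. Hence some trial continues forever, and it converges by Lemma 2.2.

## 4. Cycling Examples and Sharpness Analysis

Planar rotations are a familiar source of bad behavior for proximal methods [14, 15]. We start from a slow rotation and change its Jacobian, but not its values, at the points visited by Newton's method. The Newton errors then sustain the rotation. The difficulty is to keep the mapping monotone and as smooth as possible.

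Let $n\ge3$ and write $u=(x,y)\in\mathbb R^2\times\mathbb R^{n-2}$. Take $\Omega=\{0\}\times\mathbb R^{n-2}$ and $\beta_k\equiv1$. With $P(x,y):=(x,0)$, we have

$$e(u,1)=PF(u)+(I-P)u.$$

Let $J(x_1,x_2)=(-x_2,x_1)$, and let $\nu=2\pi/N$ for a large integer $N$. Define $E:\mathbb R^2\to\mathbb R^{n-2}$ and $b\in\mathbb R$ by

$$\begin{aligned}Ex&=x_1,& b&=-\sqrt2\,\nu/\gamma&&\text{if }n=3,\\ Ex&=(x_1,x_2,0,\dots,0),& b&=-2\nu/\gamma&&\text{if }n\ge4.\end{aligned}$$

Put

$$L_0u:=(-E^\top y,\ Ex+y),\qquad\Lambda_\nu:=\nu^2I+bJ,\qquad Lu:=L_0u+(\Lambda_\nu x,0).$$

For $v=(v_x,v_y)$ we then have

$$\langle Lv,v\rangle=\nu^2\|v_x\|^2+\|v_y\|^2=:|v|_\nu^2.$$

Asymptotic notation refers to $\nu\to0$, with $n,m,\gamma$ fixed. Let $c_k:=(\cos k\nu,\sin k\nu)$.

**Lemma 4.1.** *Let $\nu$ be small and $0\le A_*\le\nu$. There are matrices $T$ and $\Gamma=O(\nu)$ such that the points $u^k=(x^k,\Gamma x^k)$, with $x^k=Tc_k$, satisfy*

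$$(L+I+A_*P)(u^{k+1}-u^k)+\gamma\big(PLu^k+(I-P)u^k\big)=(0,O(\nu^2)). \tag{4.1}$$

*Here $T=\operatorname{diag}(1,\sqrt2)+O(\nu)$ if $n=3$, and $T=I+O(\nu)$ if $n\ge4$. All estimates are uniform in $A_*$ and in real $k$.*

*Proof.* Put $\zeta=\exp(\mathrm i\nu)$ and

$$\mu:=-\frac{(1+A_*)(\zeta-1)}{\zeta-1+\gamma},\qquad\lambda:=\nu^2-\mu=\frac{\mathrm i\nu}\gamma+O(\nu^2).$$

For $n=3$, take $X=(1,-b/\lambda)=(1,-\mathrm i\sqrt2)+O(\nu)$ and $Y=\lambda+b^2/\lambda$. For $n\ge4$, take $X=(1,-\mathrm i)$ and $Y=(\lambda+\mathrm ib)EX$. In both cases

$$\Lambda_\nu X-E^\top Y=\mu X,\qquad Y=-\frac{\mathrm i\nu}{\gamma}EX+O(\nu^2).$$

Let $u^k=\operatorname{Re}\big(\zeta^k(X,Y)\big)$, which has the stated form. The two blocks of the left side of (4.1) have the complex amplitudes

$$\big((\zeta-1)(\mu+1+A_*)+\gamma\mu\big)X=0,\qquad(\zeta-1)(EX+2Y)+\gamma Y=O(\nu^2).\qquad\square$$

We next turn this approximate orbit into an exact one. Let $\mathcal T:=\{u:1/2<\|x\|<2\}$.

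**Lemma 4.2.** *Let $\alpha=\alpha_m$. For all small $\nu$ there is a $C^\infty$ mapping $W:\mathbb R^n\to\mathbb R^n$, with support in $\mathcal T$, that has the following properties.*

1. *$\langle(L+W'(u))v,v\rangle\ge\frac12|v|_\nu^2$ for all $u,v$.*
2. *$\sup\|W'\|=o(1)$, and the $\alpha$-Hölder constant of $W'$ is bounded independently of $\nu$.*
3. *For $F=L+W$ and $\beta_k\equiv1$, the $m$-step method has an orbit of period $N$. All its Newton points lie in $\mathcal T$ and have norm at most $2$. If $n\ge4$, then $\omega_k=1+O(\nu)$ along this orbit.*

*Proof. Step 1: scales.* We shall choose a large constant $\kappa$, then a small constant $\varepsilon\le1$, and finally $\nu$. Put

$$\eta:=\nu^{\frac{3\alpha}{1+2\alpha}},\qquad A:=\kappa\eta^2,\qquad\rho:=\nu^{\frac2{1+\alpha}},$$

$$\delta_0:=\varepsilon\nu^{\frac3{1+2\alpha}},\qquad\delta_i:=(\nu\eta)^{(1+\alpha)^{i-1}}\quad(1\le i\le m).$$

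The equation defining $\alpha_m$ says exactly that $\delta_m=\nu^2$. In particular, $\rho=\delta_{m-1}$ if $m\ge2$. Since $\alpha\le1$, we also have

$$\delta_0\le\rho,\qquad\nu^2\le\rho\le\nu,\qquad A\delta_0=\kappa\varepsilon\nu^3,\qquad\eta\delta_0\le\varepsilon\nu^2. \tag{4.2}$$

*Step 2: the Newton points.* Apply Lemma 4.1 with $A_*=A=\kappa\nu^2$ if $m=1$, and with $A_*=0$ if $m\ge2$. Let

$$G_k(u):=(L+I)(u-u^k)+\gamma\big(PLu^k+(I-P)u^k\big).$$

Let $\ell(u)$ be the first coordinate of $y-\Gamma x$. Then $\ell(u^k)=0$ and $|\ell(v)|\le C|v|_\nu$.

Put $p_{k,0}=u^k$ and $p_{k,m}=u^{k+1}$. For $1\le i<m$, put $p_{k,i}=u^{k+1}+v_{k,i}$. Here $v_{k,i}$ lies in the span of the first three coordinate vectors and is determined by $\ell(v_{k,i})=\delta_i$ together with

$$P(L+I)v_{k,1}+AP(u^{k+1}-u^k+v_{k,1})=0,\qquad P(L+I)v_{k,i}=0\quad(i\ge2).$$

The matrices of these $3\times3$ systems tend to that of $(x_1,x_2,y_1)\mapsto(x_1-y_1,x_2,y_1)$, which is invertible. Since $A\nu=o(\delta_1)$, we get $v_{k,i}=O(\delta_i)$. By (4.1), for every $m\ge1$,

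$$\begin{aligned}G_k(p_{k,1})+AP(p_{k,1}-p_{k,0})&=(0,t_{k,1}),\\ G_k(p_{k,i})&=(0,t_{k,i})\qquad(2\le i\le m),\end{aligned} \tag{4.3}$$

where $\|t_{k,i}\|\le C\delta_i$. For small $\nu$, this constant is independent of $\kappa$.

Write $P(p_{k,1}-p_{k,0})=(l_ka_k,0)$ with $\|a_k\|=1$ and $l_k\ge\nu/2$. Put $g_k:=-t_{k,1}/l_k$. Then $\|g_k\|\le C\eta$, again with $C$ independent of $\kappa$.

The vectors $p_{k,i}$ and $t_{k,i}$ are affine functions of $c_k$, and the preceding bounds hold for all real $k$. Thus the coefficients of $t_{k,i}$ are $O(\delta_i)$. The coefficients of the $x$-block $x_{k,i}$ of $p_{k,i}$ differ by $O(\nu)$ from those of $Tc_k$, so $c_k$ is an affine function of $x_{k,i}$ with bounded coefficients. For $1\le i<m$, the number $\ell(p_{k,i+1}-p_{k,i})=-\delta_i(1+o(1))$ does not depend on $k$. Hence there are affine maps $B_i:\mathbb R^2\to\mathbb R^{n-2}$, with coefficients $O(\delta_{i+1}/\delta_i)=O(\delta_i^\alpha)$, such that

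$$\ell(p_{k,i+1}-p_{k,i})\,B_i(x_{k,i})=-t_{k,i+1}. \tag{4.4}$$

*Step 3: the perturbation.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. Put

$$\psi(s):=s\chi(s),\qquad\Psi(s):=\int_0^s\chi(t/2)\,dt.$$

Both functions are bounded, vanish at $0$, and have derivative $1$ there. Also $(\psi')^2\le C\Psi'$.

For $k=0,\dots,N-1$, use the coordinates $x=x^k+sa_k+tJa_k$ and define

$$\Phi_k(u):=\chi(10s/\nu)\,\chi(10t/\nu)\,\chi(8\ell(u)/\rho),$$

$$W_{0,k}(u):=\delta_0\Phi_k(u)\big(A\Psi(s/\delta_0)a_k,\ \psi(s/\delta_0)g_k\big).$$

Distinct points $x^k$ are at least $0.9\nu$ apart, so these mappings have disjoint supports. Let $W_0$ be their sum.

Fix a smooth function $\varphi(x)$ that equals $1$ for $0.8\le\|x\|\le1.6$ and vanishes outside $0.6\le\|x\|\le1.9$. For $1\le i<m$, put

$$W_i(u):=\frac{\delta_i}8\,\psi\Big(\frac{8(\ell(u)-\delta_i)}{\delta_i}\Big)\varphi(x)\,\big(0,B_i(x)\big),$$

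and let $W:=\sum_{i=0}^{m-1}W_i$. We have $|\ell|\le\rho/4$ on the support of $W_0$, and $|\ell-\delta_i|\le\delta_i/4$ on that of $W_i$. For small $\nu$, these supports are disjoint subsets of $\mathcal T$.

*Step 4: property 3.* The mapping $W$ vanishes at every $p_{k,i}$. In particular, $\theta_k=G_k+W$. By (4.3), (4.4) and the definition of $g_k$,

$$W'(p_{k,i})(p_{k,i+1}-p_{k,i})=-G_k(p_{k,i+1})\qquad(0\le i<m).$$

Since $G_k$ is affine, this is the Newton equation $\theta_k(p_{k,i})+\theta_k'(p_{k,i})(p_{k,i+1}-p_{k,i})=0$. Its solution is unique by property 1, proved below. Thus the method maps $u^k$ to $u^{k+1}$.

The location of the Newton points follows from the form of $T$. If $n\ge4$, then $E$ is an isometry. Both $\|L(u^{k+1}-u^k)\|$ and $\|u^{k+1}-u^k\|$ are then $(1+O(\nu))\|x^{k+1}-x^k\|$, which gives $\omega_k=1+O(\nu)$.

*Step 5: property 1.* Put $v_s=\langle a_k,v_x\rangle$. With $\psi$, $\Psi$ and their derivatives evaluated at $s/\delta_0$,

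$$\langle W_{0,k}'v,v\rangle=\Phi_k\big(A\Psi'v_s^2+\psi'v_s\langle g_k,v_y\rangle\big)+\delta_0(\Phi_k'v)\big(A\Psi v_s+\psi\langle g_k,v_y\rangle\big).$$

Choose $\kappa$ so large that $A\Psi'\ge2(\psi')^2\|g_k\|^2$. The first term is then at least $-\|v_y\|^2/8$. By (4.2),

$$|\Phi_k'v|\le C\big(\|v_x\|/\nu+|\ell(v)|/\rho\big)\le C|v|_\nu/\nu^2,$$

so the second term is at most $C(\kappa+1)\varepsilon|v|_\nu^2$ in absolute value. Choose $\varepsilon$ to make this at most $|v|_\nu^2/8$.

For $i\ge1$, the vector $W_i'v$ has zero $x$-block. Since $\delta_i\le\nu$,

$$\|W_i'v\|\le C\delta_i^\alpha\big(|\ell(v)|+\delta_i\|v_x\|\big)\le C\delta_i^\alpha|v|_\nu.$$

Hence $|\langle W_i'v,v\rangle|=o(1)|v|_\nu^2$. As the supports are disjoint, property 1 follows.

*Step 6: property 2.* With $\kappa$ and $\varepsilon$ fixed, we have $A+\eta\le C\delta_0^\alpha$, and every length scale in $W_0$ is at least $\delta_0/10$. Differentiating the formulas of Step 3 gives

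$$\|W_i'\|\le C\delta_i^\alpha,\qquad\|W_i''\|\le C\delta_i^{\alpha-1}\qquad(0\le i<m).$$

To estimate $\|W_i'(u)-W_i'(v)\|$, use the first bound when $\|u-v\|\ge\delta_i$ and the second otherwise. This proves property 2. □

To combine infinitely many such cycles in one mapping, we must switch off each rotation near the origin.

**Lemma 4.3.** *There are $\varrho_0,C>0$, depending only on $\gamma$, with the following property. If $\nu$ is small, $\nu^2/2\le a\le\nu^2$ and $|b'|\le2\nu/\gamma$, then there is a smooth monotone mapping $f:\mathbb R^2\to\mathbb R^2$ with $\|f'\|\le C\nu$, $\|f''\|\le C$, and*

$$f(x)=0\quad(\|x\|\le\varrho_0\nu),\qquad f(x)=(aI+b'J)x\quad(\|x\|\ge1/2).$$

*Proof.* Let $\sigma$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\sigma'>0$ on $(1,2)$. With $\varrho=\varrho_0\nu$ and $t=\|x\|$, put

$$g(t):=\frac a4\sigma(t/\varrho)+a\Big(t-\frac14\Big)\sigma(4t),\qquad f(x):=g(t)\frac xt+b'\sigma(3t/\varrho-3)Jx.$$

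The first summand of $f$ has a symmetric Jacobian with eigenvalues $g'(t)\ge0$ and $g(t)/t\ge0$. For $4/3\le t/\varrho\le5/3$, both are at least $c\nu/\varrho_0$. The Jacobian of the second summand is skew outside this range and has norm at most $C|b'|$ inside it, with $c,C$ independent of $\varrho_0$. So $f$ is monotone if $\varrho_0$ is small. The other assertions follow directly from the formula. □

**Theorem 4.4.** *Let $n\ge3$, $\gamma\in(0,2)$ and $\beta_0,\tau>0$. Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing, and suppose that*

$$\mathcal M:=\{m\ge1:\ \varpi(t)/t^{\alpha_m}\to\infty\text{ as }t\downarrow0\}$$

*is nonempty. There are a subspace $\Omega$ and a monotone, Lipschitz, continuously differentiable mapping $F$ with the following properties.*

1. *$\|F'(u)-F'(v)\|\le\varpi(\|u-v\|)$ for all $u\ne v$.*
2. *The only solution of $\mathrm{VVI}(\Omega,F)$ is $0$.*
3. *For each $m\in\mathcal M$, every neighborhood of $0$ contains a nonconstant periodic orbit of the $m$-step method with $\beta_k\equiv\beta_0$.*
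4. *If $n\ge4$, the self-adaptive rule keeps $\beta_k=\beta_0$ on these orbits, whatever the sequence $\{\tau_k\}$.*

*Proof.* We use the subspace $\Omega$ above. Multiplying $F$ and $\beta_0$ by the same positive number leaves the iteration unchanged. After rescaling $\varpi$, we may therefore assume that $\beta_0=1$.

Let the sequence $m_1,m_2,\dots$ in $\mathcal M$ take each value of $\mathcal M$ infinitely often. We choose small numbers $\nu_j=2\pi/N_j$ successively, subject to $\nu_{j+1}\le\nu_j/2$ and $\varrho_0\nu_j\le1/4$, and we set

$$r_1:=1,\qquad r_{j+1}:=\varrho_0\nu_jr_j/2.$$

Let $W^{(j)}$ be given by Lemma 4.2 for $m_j$ and $\nu_j$. Let $f_j$ be given by Lemma 4.3 for $\nu_j$ and the matrix $\Lambda_{\nu_j}-\Lambda_{\nu_{j+1}}$. Define

$$U_j(u):=(f_j(x),0)+W^{(j)}(u),\qquad F(u):=L_0u+\sum_{j\ge1}r_jU_j(u/r_j). \tag{4.5}$$

We now specify $\nu_j$. Write $\alpha=\alpha_{m_j}$. The $\alpha$-Hölder constant of $U_j'$ has a bound $C_j$ independent of $\nu_j$ and $\nu_{j+1}$. Also, $\sup\|U_j'\|\to0$ as $\nu_j\to0$, uniformly in $\nu_{j+1}$. The number $r_j$ is already known, so we can choose $t_j>0$ with

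$$C_j(t/r_j)^\alpha\le2^{-j}\varpi(t)\qquad(0<t\le t_j).$$

Then take $\nu_j$ so small that $2\sup\|U_j'\|\le2^{-j}\min\{1,\varpi(t_j)\}$. If $n\ge4$, require also that the ratios $\omega_k$ in Lemma 4.2 lie in $[1/(1+\tau),1+\tau]$.

With these choices, the derivative of the $j$th term of (4.5) has modulus of continuity at most $2^{-j}\varpi$. Each term vanishes at $0$, and the derivatives have summable supremum norms. Hence $F$ is Lipschitz and continuously differentiable, and property 1 holds.

The sets $r_j\mathcal T$ are disjoint. On $r_j\mathcal T$, the terms of index $i<j$ vanish, as do the contributions of $W^{(i)}$ for $i>j$. The contributions of $f_i$ for $i\ge j$ telescope to $\Lambda_{\nu_j}x$. Thus

$$F(u)=r_j(L+W^{(j)})(u/r_j)\qquad(u\in r_j\mathcal T), \tag{4.6}$$

where $L$ is formed with $\nu_j$. The symmetric part of $F'$ is therefore positive definite on these sets. Elsewhere it is positive semidefinite, because $L_0$ and the $f_j$ are monotone. So $F$ is monotone.

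Since $F(0)=0$, the origin is a solution. Any solution has $y=0$ and $PF(u)=0$, and hence $\langle F(u),u\rangle=0$. If $x\neq0$, the segment from $0$ to $u$ crosses some $r_j\mathcal T$, so that

$$\langle F(u),u\rangle=\int_0^1\langle F'(tu)u,u\rangle\,dt>0.$$

This proves property 2.

Finally, $\Omega$ is a subspace, so the iteration commutes with the dilation in (4.6), and $\omega_k$ is unchanged by it. The orbit of Lemma 4.2, multiplied by $r_j$, is therefore an orbit of the $m_j$-step method for $F$. It lies within $2r_j$ of the origin. Properties 3 and 4 follow. □

**Corollary 4.5.** *Let $n\ge3$, $m\ge1$, $\gamma\in(0,2)$ and $0<\alpha\le1$. The following statements are equivalent.*

1. *For every monotone problem with locally $\alpha$-Hölder continuous Jacobian, the $m$-step method converges from all points sufficiently close to a solution, for any choices in (S2).*
2. *$\alpha\ge\alpha_m$.*

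*For $n\ge4$, the equivalence also holds when (S2) is the self-adaptive rule. Moreover, for every $n\ge3$ and $\beta_0>0$ there is a single monotone $C^1$ problem on which local convergence with $\beta_k\equiv\beta_0$ fails for all $m$.*

*Proof.* Sufficiency is Theorem 3.4. For necessity, apply Theorem 4.4 with $\varpi(t)=t^\alpha$. For the last assertion, take $\varpi(t)=1/\log(3+1/t)$. □

## 5. Numerical Values of the Threshold

Table 1 compares $\alpha_m$ with the exponent $2^{1/m}-1$ suggested by the order of Newton's method. We have $\alpha_m<2^{1/m}-1$ for every $m\ge2$, because $(1+5\alpha)/(1+2\alpha)>1+\alpha$ for $0<\alpha<1$.

**Table 1:** Hölder exponents, rounded to three decimals.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $2^{1/m}-1$ | 1 | 0.414 | 0.260 | 0.189 | 0.149 |
| $\alpha_m$ | 1 | 0.290 | 0.190 | 0.144 | 0.117 |

For example, with a $1/3$-Hölder continuous Jacobian, the count of orders asks for three Newton steps per iteration. In fact two steps always suffice locally, and for $n\ge3$ one step can fail.

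## 6. Conclusions

For monotone variant variational inequalities, the error test of the self-adaptive implicit method can be replaced near a solution by $m$ Newton steps whenever the Jacobian is $\alpha_m$-Hölder continuous. No correction step or error bound is needed. For $n\ge3$, no modulus $\varpi$ with $\varpi(t)/t^{\alpha_m}\to\infty$ gives the same guarantee, and for $n\ge4$ the self-adaptive rule does not prevent the failure. The convergence theorem also holds for $n\le2$, but we make no claim of sharpness in those dimensions.
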